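\documentclass{amsart}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\Ex{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\X{\mathcal X}
\newcommand\Cs{\mathcal C}
\newcommand\vep{\varepsilon}
\newcommand\Ot{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Spectral fluctuations of random geometric graphs]{How concentrated is
the spectrum of a random geometric graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $n$ points from a positive Lipschitz density on a convex body in $\R^d$,
and join those within distance $r$, where $r\to0$ and $a=nr^d\to\infty$. Let $P$
be the transition matrix of the simple random walk. For smooth $f$ outside two
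explicit hyperplanes, the variance of $\Tr f(P)$ is asymptotically a surface
term of order $r^{1-d}/a$ plus a volume term of order $r^{-d}/a^2$. The boundary
thus governs the fluctuations once $r\gg n^{-1/(d+1)}$. For such $f$ we prove a
central limit theorem, and find the order of the logarithmic tail probabilities
up to a fixed fraction of the mean. For $d\ge2$ we also bound the number of
large eigenvalues, sharply up to a constant, for every point set in the cube.
\end{abstract}
\maketitle

\section{Introduction}
Given a finite set $S\subset\R^d$ and $r>0$, write $u\sim v$ if $u,v\in S$ are
distinct and $|u-v|\le r$. The simple random walk on this graph has transition
matrix
\[
P(S)_{uv}=\frac{[u\sim v]}{\deg u},
\]
where an isolated vertex is given a zero row. Let $\mu(S)$ be the empirical
distribution of the eigenvalues of $P(S)$.

For $n$ uniform points in the cube, \citet{Rai} bounds the probability that
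$\mu(S)$ is farther than $t(nr^d)^{-1/4}$ from the spectral measure of the grid,
in the Wasserstein distance $\|\cdot\|_{\mathrm{WS}}$. The exponent in that bound
is of order $nr^d$. We ask how large the fluctuations of the spectrum really
are, and which points produce them.

Let $\Omega\subset\R^d$, $d\ge1$, be a convex body, and let $q$ be a Lipschitz
probability density on $\Omega$ with $\min q>0$. Let $\X_n$ consist of $n$
independent points with density $q$. We assume that
\[
r=r(n)\to0,\qquad a:=nr^d\to\infty .
\]
The graph need not be connected. Put
\[
F_n(f):=\Tr f(P(\X_n))=n\int f\,d\mu(\X_n),\qquad
\bar F_n(f):=F_n(f)-\Ex F_n(f).
\]
As $\Tr P=0$, adding an affine function to $f$ does not change $\bar F_n(f)$. So
we work in $\Cs:=\{f\in C^s[-1,1]:f(0)=f'(0)=0\}$. With $\pi_d$ the volume of the
unit ball, set
\begin{gather*}
m(\xi):=\frac1{\pi_d}\int_{|x|\le1}e^{i\xi\cdot x}dx,\qquad
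\tau(f):=\int_{\R^d}f(m(\xi))\frac{d\xi}{(2\pi)^d},\\
\sigma^2:=\frac{r^{1-d}}{a}+\frac{r^{-d}}{a^2}.
\end{gather*}

We shall prove:
\begin{thm}\label{thm:main}
Under the assumptions above, there is an integer $s=s(d)$ for which the
following hold.
\begin{enumerate}
\item[(i)] For $f\in\Cs$ we have $\Ex F_n(f)=\tau(f)|\Omega|r^{-d}+O(a\sigma^2)$
and $\Var F_n(f)=V_n+o(\sigma^2)$, where
\[
V_n:=A(f)\,\frac{r^{1-d}}{a}\int_{\partial\Omega}\frac{dS}{q}
+B(f)\,\frac{r^{-d}}{a^2}\int_\Omega\frac{dx}{q^2}
\]
and $A,B$ are given by \eqref{eq:A} and \eqref{eq:B}. Moreover $A(f)>0$ if
$\tau(f)\ne0$, and $B(f)>0$ if $\tau(xf')\ne0$.
\item[(ii)] There are $c,C>0$, depending on $\Omega$ and $q$, such that for
large $n$ and all $t>0$,
\[
\pr\Big\{\sup_{f\in\Cs,\ \|f\|_{C^s}\le1}|\bar F_n(f)|>t\Big\}
\le C\exp\big(-c\min(t^2/\sigma^2,\,at)\big).
\]
\item[(iii)] Let $f\in\Cs$ satisfy $\tau(f)\ne0$ and $\tau(xf')\ne0$. Then
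$\bar F_n(f)/\sqrt{V_n}$ converges in law to a standard Gaussian. There is
$c_f>0$ such that, for any sequence $t=t(n)$,
\begin{align*}
-\log\pr\{\bar F_n(f)>t\}&\sim t^2/(2V_n)
&&\text{if }\sigma\ll t\ll a\sigma^2,\\
-\log\pr\{|\bar F_n(f)|>t\}&\asymp\min(t^2/\sigma^2,\,at)
&&\text{if }\sigma\ll t\le c_fr^{-d}.
\end{align*}
\end{enumerate}
\end{thm}
The conditions in (iii) hold for every power $x^j$, $j\ge2$. For $f$ as in (iii),
the surface term dominates exactly when $nr^{d+1}\to\infty$. A deviation by a
small fixed fraction of the mean has probability $e^{-\Theta(n)}$, however
slowly the degrees grow.

The forms $A$ and $B$ depend only on $d$. On the half-space $H=\{x_1\ge0\}$ let
$P_H$ have kernel $[|x-y|\le1]/|B(x,1)\cap H|$, and let $e_f(x)$ be the value at
$(x,x)$ of the kernel of $P_Hf'(P_H)$. Then
\begin{equation}\label{eq:A}
A(f):=\int_0^\infty\varphi_1(x_1)^2dx_1,\qquad
\varphi_1(x_1):=e_f(x)-\int_He_f(y)P_H(y,x)\,dy .
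\end{equation}
Further,
\begin{gather}
B(f):=\frac12\int(1-m)^2\big((1-m)\Pi_f-2\tau(xf')\,m\big)^2
\frac{d\zeta}{(2\pi)^d},\label{eq:B}\\
\Pi_f(\zeta):=\int m(\xi)m(\xi+\zeta)\,
\frac{f'(m(\xi))-f'(m(\xi+\zeta))}{m(\xi)-m(\xi+\zeta)}\,
\frac{d\xi}{(2\pi)^d}.\nonumber
\end{gather}

Deviations much larger than $r^{-d}$ cannot occur at all. In fact no point set
has many more large eigenvalues than a typical one:
\begin{thm}\label{thm:all}
Let $d\ge2$ and $0<r\le1$. For every finite $S\subset[0,1]^d$ and $0<y\le1$, the
number of eigenvalues of $P(S)$ of modulus greater than $y$ is at most
\[
C_d\,r^{-d}y^{-2d/(d+1)} .
\]
For small fixed $y$ and $r\to0$ this is sharp up to the value of $C_d$.
Consequently any two $n$-point sets $S,S'\subset[0,1]^d$ satisfy
\[
\|\mu(S)-\mu(S')\|_{\mathrm{WS}}\le C_d\,(nr^d)^{-(d+1)/(2d)} .
\]
\end{thm}
In particular, for $d\ge2$ and fixed $t$, the event bounded by Rai is eventually
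empty.

\subsection{Related work}
Limiting spectral measures of geometric graphs were studied by \citet{Bor}, and
the comparison with the grid was continued by \citet{HCA}. For a fixed kernel or
radius see \citet{KG} and \citet{AABR}, and for the eigenvalues nearest to $1$
see \citet{AV}. The closest results on fluctuations are the central limit
theorems of \citet{HNO} and \citet{HNOS}. To our knowledge these concern bounded
mean degree, and the fluctuations for the transition matrix with $r\to0$ and
growing degrees have not been determined before.

A competition between a linear and a degenerate quadratic term is classical for
the number of edges \citep{JJ}. There the linear term cancels away from the
boundary only if the density is constant and the number of points is fixed. Our
cancellation comes from a symmetry of the walk: it does not change when all
vertices are made heavier by the same factor. It therefore holds for nonconstant
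densities, and our proof gives (i) for a Poisson number of points too.

We use the Mecke, perturbation and Fock space formulae for Poisson processes
\citep[Chapters 4, 18 and 19]{LP}. Theorem \ref{thm:all} rests on the packing
lemma of \citet{Hau}. Its use for decomposing incidence matrices comes from
discrepancy theory \citep{Mat,MN}. What we add is to apply it to the measure
$1/\deg$, whose local mass is bounded as in the Caro--Wei inequality.

\section{Proof of the main theorem}
Put the origin in the interior of $\Omega$ and dilate by $\ell:=1/r$, so that the
connection radius is $1$. Let $\rho(x):=aq(x/\ell)$ on $\Omega_\ell:=\ell\Omega$.
From now on $\X_j$ denotes the first $j$ terms of an iid sequence with density
$\rho/n$. If $N$ is an independent Poisson variable of mean $n$, then
$\eta:=\X_N$ is a Poisson process of intensity $\rho$. With
$\vep:=(1/\ell+1/a)^{1/2}\to0$ we have
\[
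\sigma=\vep\sqrt n/a,\qquad a\sigma^2=\vep^2\ell^d,\qquad a\sigma\to\infty .
\]
Write $D_xW(S):=W(S\cup\{x\})-W(S)$, and $D^j$ for the iterated differences. In
moment bounds, $p\ge2$ is arbitrary.

Until further notice, $f\in\Cs$ is a polynomial of degree $k\ge2$ with $|f|\le1$
on $[-1,1]$, and $F(S):=\Tr f(P(S))$. We write $X\lesssim Y$ or $X=\Ot(Y)$ if
$|X|\le Ck^\kappa Y$. Here $\kappa$ depends only on $d$, while $C$, like $c$
below, depends only on $\Omega$ and on the bounds and Lipschitz constant of $q$.

Let $Q_z:=z+[0,1)^d$ and decompose
\[
F=\sum_{z\in\Z^d}F_z,\qquad F_z(S):=\sum_{u\in S\cap Q_z}f(P(S))_{uu}.
\]
Only $O(\ell^d)$ cubes meet $\Omega_\ell$, and we ignore the others. With
$R:=k+d+1$, the term $F_z$ depends only on $S\cap B(z,R-1)$. Let $w_u:=1/\deg u$,
with $w_u:=0$ if $u$ is isolated.

\begin{lem}\label{lem:det}
For every $S$, the weights $w_u$ in any unit ball or unit cube sum to at most
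$C_d$, and $|F_z(S)|\lesssim1$.
\end{lem}
\begin{proof}
The points in a set of diameter at most $1$ form a clique. If there are $j\ge2$
of them, their weights sum to at most $j/(j-1)\le2$. This gives the first claim.

The symmetric matrix $M_{uv}:=\sqrt{w_uw_v}\,[u\sim v]$ is conjugate to $P$ by a
diagonal matrix, so $\|M\|\le1$. Write $f=x^2h$. By Markov's inequality for
polynomials, $|h|\le k^4$ on $[-1,1]$. Hence
\begin{equation}\label{eq:diag}
|F_z|=\Big|\sum_{u\in Q_z}(Mh(M)M)_{uu}\Big|
\le\|h(M)\|\sum_{u\in Q_z}|w_u|\sum_{v\sim u}|w_v|\lesssim1 .
\end{equation}
\end{proof}

To differentiate $F_z$, give each vertex a mass $t_u$ and put
$w_u:=t_u/\sum_{v\sim u}t_v$. Then $F_z=\sum_{u\in Q_z}f(M)_{uu}$ is a polynomial
in the $w_u$. Mass $1$ is an ordinary vertex, and mass $0$ an absent one.

\begin{lem}\label{lem:cut}
There are functions $\chi_z(S)\in[0,1]$ of $S\cap B(z,R)$ such that
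$\pr\{\chi_z\ne1\}\lesssim e^{-ca}$ for both $\eta$ and $\X_n$, and such that
$G_z:=\chi_zF_z$ satisfies
\[
|D^j_{x_1,\dots,x_j}G_z(S)|\lesssim a^{-j}\qquad(j\le3)
\]
for all finite $S\subset\Omega_\ell$ and all $x_i\in\Omega_\ell$.
\end{lem}
\begin{proof}
Take a maximal $\frac14$-separated subset of $\Omega_\ell\cap B(z,R-1)$. For each
of its $\Ot(1)$ points $y$, let $N_y$ be the total mass in $B(y,\frac14)$. By
convexity, these balls meet $\Omega_\ell$ in volume at least $c$. So
$\Ex N_y/a$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$, for any
intensity between $a\min q$ and $a\max q$. Choose a smooth $\psi$ with values in
$[0,1]$ and compact support in $(0,\infty)$, equal to $1$ on $[c_1/2,2c_2]$. Set
$\chi_z:=\prod_y\psi(N_y/a)$. The probability estimate is Chernoff's bound.

If $a\le Ck^4$, the bound on differences follows from lemma \ref{lem:det}. So
assume $a>Ck^4$ with $C$ large. Discard all points outside the balls
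$B(y,\frac14)$, as they do not affect $G_z$. Give $x_i$ the mass $t_i$. We may
suppose that $\chi_z\ne0$ for some $t\in[0,1]^j$. Then every vertex has between
$ca$ and $Ca$ neighbours in $S$.

Let the $t_i$ be complex, with $|t_i|\le c_3ak^{-4}$. The weights of the old
vertices change by factors $1+O(c_3k^{-4})$, and those of the new vertices are
$O(c_3k^{-4})$. The new rows of $M$ thus have Euclidean norm
$O(c_3^{1/2}k^{-2})$. For small $c_3$, and principal square roots,
\[
\|M(t)-M(0)\|\le\tfrac12k^{-2}.
\]
On the contour at distance $k^{-2}$ from $[-1,1]$, the resolvent of $M(t)$
therefore has norm at most $2k^2$. There also $|h|\le Ck^4$, by Bernstein's bound
on the growth of polynomials. Cauchy's formula gives $\|h(M(t))\|\lesssim1$, and
then $|F_z(t)|\lesssim1$ as in \eqref{eq:diag}. Since $F_z(t)$ is holomorphic,
\begin{equation}\label{eq:der}
|\partial_t^\alpha F_z(t)|\lesssim a^{-|\alpha|}
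\qquad(t\in[0,1]^j,\ |\alpha|\le3).
\end{equation}
The same bounds hold for $\chi_z$. Finally, $D^jG_z$ is the integral of
$\partial_{t_1}\cdots\partial_{t_j}G_z$ over $[0,1]^j$.
\end{proof}

Put $G:=\sum_zG_z$, $g_z(x):=\Ex D_xG_z(\eta)$ and $g:=\sum_zg_z$. Then
$|D^jG|\lesssim a^{-j}$, and $D^jG$ vanishes unless the added points lie within
$2R$ of one another. In particular $|g|\lesssim1/a$. The next lemma improves
this outside the \textbf{boundary layer}
\[
\Gamma:=\{x\in\Omega_\ell:\operatorname{dist}(x,\partial\Omega_\ell)\le2R\},
\qquad|\Gamma|\lesssim\ell^{d-1}.
\]

\begin{lem}\label{lem:cancel}
We have $|g|\lesssim\vep^2/a$ on $\Omega_\ell\setminus\Gamma$, and
$\Ex F(\eta)=\tau(f)|\Omega|\ell^d+\Ot(a\sigma^2)$.
\end{lem}
\begin{proof}
Let $\eta_\beta$ be a Poisson process of constant intensity $\beta\ge1$ on
$\R^d$. We claim that
\begin{equation}\label{eq:euler}
\int_{\R^d}\Ex D_xF_0(\eta_\beta)\,dx=\Ot(\beta^{-2}).
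\end{equation}
For $\beta\le Ck^4$ this follows from lemma \ref{lem:det}. Otherwise use lemma
\ref{lem:cut}, with $\R^d$ and $\beta$ in place of $\Omega_\ell$ and $a$.
Multiplying all masses by a common factor leaves $F_0$ unchanged, so
$\sum_u\partial F_0/\partial t_u=0$. Multiply this identity by $\chi_0$ and apply
Mecke's formula:
\[
\int\Ex\Big[\chi_0(\eta_\beta+\delta_x)\,
\partial_tF_0(\eta_\beta+t\delta_x)\big|_{t=1}\Big]dx=0 .
\]
Where the cutoff is nonzero, \eqref{eq:der} shows that the derivative equals
$D_xF_0+\Ot(\beta^{-2})$. After this substitution, removing the cutoff costs
$\Ot(e^{-c\beta})$ by lemma \ref{lem:det}. This proves \eqref{eq:euler}.

The quantity $\sum_z\Ex D_xF_z(\eta_\beta)$ is the expected change in the whole
trace, so it does not depend on $x$. Its integral over $Q_0$ is the left side of
\eqref{eq:euler}. Hence it is $\Ot(\beta^{-2})$ for every $x$.

Now let $x\in\Omega_\ell\setminus\Gamma$ and $\beta=\rho(x)$. On $B(x,2R)$, couple
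$\eta$ and $\eta_\beta$ so that they differ in $\Ot(a/\ell)$ points on average.
Each such point changes $D_xG$ by $\Ot(a^{-2})$. Thus
$|g(x)|\lesssim(a\ell)^{-1}+a^{-2}+e^{-ca}\lesssim\vep^2/a$.

By the perturbation formula, the left side of \eqref{eq:euler} is also
$\frac d{d\beta}\Ex F_0(\eta_\beta)$. For $f=x^j$, the law of large numbers shows
that $\Ex F_0(\eta_\beta)$ tends, as $\beta\to\infty$, to the density at $0$ of a
sum of $j$ independent uniform points of the unit ball. That density is
$\tau(x^j)$. Integrating \eqref{eq:euler} from $\beta$ to $\infty$ gives
$\Ex F_0(\eta_\beta)=\tau(f)+\Ot(1/\beta)$. The same coupling then gives
$\Ex F_z(\eta)=\tau(f)+\Ot(\vep^2)$ whenever $B(z,R)\subset\Omega_\ell$. The
remaining cubes contribute $\Ot(\ell^{d-1})$.
\end{proof}

We separate the linear part of $G$:
\begin{gather}
G(\eta)-\Ex G(\eta)=\int g\,(d\eta-\rho\,dx)+\sum_zY_z,\label{eq:split}\\
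Y_z:=G_z(\eta)-\Ex G_z(\eta)-\int g_z\,(d\eta-\rho\,dx).\nonumber
\end{gather}
By lemma \ref{lem:cancel},
\begin{equation}\label{eq:g}
\int_\Gamma g^2\rho\lesssim\sigma^2,\qquad
\int_{\Omega_\ell\setminus\Gamma}g^2\rho\lesssim\vep^2\sigma^2,\qquad
\int|g|\rho\lesssim\frac{n\vep^2}a .
\end{equation}

\begin{lem}\label{lem:rem}
For every set $J$ of indices,
$\big\|\sum_{z\in J}Y_z\big\|_p\lesssim(\sqrt{p|J|}+p)/a$.
\end{lem}
\begin{proof}
Lemma \ref{lem:poi}, applied to $D_xG_z$, gives
\begin{equation}\label{eq:DG}
\|D_xG_z-g_z(x)\|_{2p}\lesssim\min\big(\sqrt p\,a^{-3/2}+pa^{-2},\,a^{-1}\big)
\lesssim\sqrt p\,a^{-3/2}.
\end{equation}
The variable on the left is $D_xY_z$. A second application of that lemma yields
$\|Y_z\|_p\lesssim p/a$. Split $J$ into $\Ot(1)$ classes within which the balls
$B(z,R)$ are disjoint, and apply lemma \ref{lem:bern}(a) to each class.
\end{proof}

We next remove the cutoff and fix the number of points.
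\begin{lem}\label{lem:depo}
For $S=\X_n$, and also for $S=\eta$,
\[
\big\|F(S)-\Ex F(\eta)-\big(G(\eta)-\Ex G(\eta)\big)\big\|_p
\lesssim\vep\sigma\sqrt p+p/a .
\]
\end{lem}
\begin{proof}
Let $E_z:=F_z-G_z$. It is $\Ot(1)$, and is nonzero with probability
$\Ot(e^{-ca})$. Use $e^{-ca}\le e^{-ca/2}j!\,(2/ca)^j$ to bound its $j$th moment.
Lemma \ref{lem:bern}(a), applied class by class, gives for $S=\eta$
\begin{equation}\label{eq:bad}
\Big\|\sum_z\big(E_z(S)-\Ex E_z(\eta)\big)\Big\|_p
\lesssim\frac{e^{-ca/4}\sqrt{p\ell^d}+p}{a}\lesssim\vep\sigma\sqrt p+\frac pa .
\end{equation}
This holds for $S=\X_n$ too. If $R>c\ell$, there are $\Ot(1)$ terms, each of norm
$\Ot(e^{-ca/p})=\Ot(p/a)$. If $R\le c\ell$ with $c$ small, choose the $\Ot(1)$
classes so sparse that the balls of any one class cover a set of probability
$\alpha\le\frac12$. On that set, the law of $\X_n$ has with respect to that of
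$\eta$ the density
\[
\pr\{\mathsf{Poi}((1-\alpha)n)=n-j\}\big/\pr\{\mathsf{Poi}(n)=n\}\le C,
\]
where $j$ is the number of points in the set. So the bound for each class
carries over.

It remains to estimate $G(\X_N)-G(\X_n)$. Since $|G|\lesssim\ell^d=n/a$, we may
assume $p\le n$. Then $\|N-n\|_{2p}\le C\sqrt{pn}$. For $i=1,2$ put
\[
W_i(S):=\frac1n\int(D_xG(S))^i\rho(x)\,dx,\qquad\text{so that}\quad
|D_yW_i|\lesssim\frac{a^{-i}}n .
\]
By \eqref{eq:g} and \eqref{eq:DG}, $|\Ex W_i(\eta)|\lesssim a^{-i}\vep^2$. By
lemma \ref{lem:poi}, $\|W_i(\eta)-\Ex W_i(\eta)\|_{2p}\lesssim a^{-i}\sqrt{p/n}$.
For $j$ between $n$ and $N$ we have
$|W_i(\X_j)-W_i(\eta)|\lesssim a^{-i}|N-n|/n$. Summing over these $j$ and using
Cauchy--Schwarz,
\[
\Big\|\sum_j|W_i(\X_j)|\Big\|_p\lesssim a^{-i}u,\qquad u:=\vep^2\sqrt{pn}+p .
\]
Given $N$ and $\X_j$, the increment $G(\X_{j+1})-G(\X_j)$ has mean $W_1(\X_j)$ and
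second moment $W_2(\X_j)$, and it is $\Ot(1/a)$. Lemma \ref{lem:mart} now gives
\[
\|G(\X_N)-G(\X_n)\|_p\lesssim\frac{u+\sqrt{pu}+p}a\le\frac{3u}a
=3\Big(\vep\sigma\sqrt p+\frac pa\Big).\qedhere
\]
\end{proof}

Apply lemma \ref{lem:poi} and \eqref{eq:g} to the integral in \eqref{eq:split}.
Together with the last three lemmata, this yields
\begin{equation}\label{eq:mom}
\|\bar F_n(f)\|_p\lesssim\sigma\sqrt p+p/a,\qquad
\Ex F_n(f)=\tau(f)|\Omega|\ell^d+\Ot(a\sigma^2).
\end{equation}

\begin{prop}\label{prop:var}
For a fixed polynomial $f\in\Cs$, $\Var F_n(f)=V_n+o(\sigma^2)$. Moreover
$\varphi_1$ is continuous and $\varphi_1(0)=\tau(f)$.
\end{prop}
\begin{proof}
By lemma \ref{lem:depo} it is enough to treat $G(\eta)$. The Fock space identity
reads
\[
\Var G(\eta)=\sum_{j\ge1}\frac1{j!}\int\big(\Ex D^jG(\eta)\big)^2\rho^{\otimes j}.
\]
The same identity for $D^3G$ bounds the sum of the terms $j\ge3$ by
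$\int\Ex(D^3G)^2\rho^{\otimes3}$, which is $O(\ell^da^{-3})=o(\sigma^2)$.

For a measure $\nu$ and $f=x^i$, put
\[
\Phi(\nu):=\int\prod_{l=1}^i\frac{[|y_l-y_{l+1}|\le1]}{\nu(B(y_l,1))}\,
\nu(dy_1)\cdots\nu(dy_i),\qquad y_{i+1}=y_1,
\]
and extend linearly in $f$. Let $\Phi^{(j)}(\nu;x_1,\dots,x_j)$ be the mixed
derivative of $\Phi(\nu+\sum t_l\delta_{x_l})$ at $t=0$, taken under the integral
sign. It involves $\nu$ only near the $x_l$, so it makes sense for infinite
$\nu$. It is homogeneous of degree $-j$ in $\nu$.

Suppose that, after a translation, $\rho/a$ converges locally in $L^1$ to
$\beta1_U$, where $U$ is $\R^d$ or a half-space containing the translated
$\Omega_\ell$. We claim that for $j=1,2$ and fixed interior points of $U$,
\begin{equation}\label{eq:lln}
a^j\,\Ex D^jG(\eta)\to\beta^{-j}\Phi^{(j)}(1_U\,dx).
\end{equation}
With probability tending to $1$, the relevant cutoffs equal $1$, with or without
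the added points. Then \eqref{eq:der} gives $a^jD^jG=\Phi^{(j)}(\eta/a)+O(1/a)$;
the error also covers the terms with $y_l=y_{l+1}$. Now $\Phi^{(j)}(\eta/a)$ is a
finite sum of integrals against powers of $\eta/a$. Each integrand is a fixed
bounded function of compact support, times negative powers of
$\eta(B(\cdot,1))/a$. These last quantities are bounded below, and converge
locally uniformly in probability. So the integrals converge in probability, by
the law of large numbers. As $a^jD^jG$ is bounded, \eqref{eq:lln} follows.

\emph{The term $j=1$.} Differentiate $\Phi$ at Lebesgue measure on $H$. The
measures $\nu(dy_l)$ contribute $e_f(x)$, and the denominators contribute
$-\int e_f(y)P_H(y,x)\,dy$. So $\Phi^{(1)}=\varphi_1$, which is continuous and
vanishes beyond depth $2R$.

Write $x=(\ell-u)\omega$ with $\omega\in\partial\Omega$. If $\mathbf n$ is the
outer normal at $\omega$, then
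$dx=(\ell-u)^{d-1}\langle\omega,\mathbf n\rangle\,du\,dS(\omega)$. On $\Gamma$ the
variable $u$ is bounded. For almost every $\omega$, the sets
$\Omega_\ell-\ell\omega$ increase to a half-space, in which $x-\ell\omega$ lies at
depth $u\langle\omega,\mathbf n\rangle$. Thus
$a\,g(x)\to\varphi_1(u\langle\omega,\mathbf n\rangle)/q(\omega)$. By \eqref{eq:g}
and dominated convergence,
\[
\int g^2\rho=A(f)\frac{\ell^{d-1}}a\int_{\partial\Omega}\frac{dS}q+o(\sigma^2).
\]

\emph{The term $j=2$.} Put $\varphi_2(y):=\Phi^{(2)}(dx;0,y)$. By \eqref{eq:lln}
and dominated convergence, this term is
\[
\frac{\ell^d}{2a^2}\int\varphi_2^2\int_\Omega q^{-2}+o(\sigma^2).
\]
To find $\varphi_2$, take $\nu=(1+v)\,dx$ with $v$ small and of compact support.
Let $K$ be the Fourier multiplier $m$, that is, averaging over the unit ball. For
$f=x^i$, the change in $\Phi$ is $\Tr\big((K(1+b))^i-K^i\big)$, where the trace is
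the integral of the diagonal of the kernel, and
\[
b=\frac{v-Kv}{1+Kv}=(v-Kv)-(v-Kv)Kv+\cdots .
\]
Its quadratic part is
\[
-\tau(xf')\int(v-Kv)Kv
+\frac i2\sum_{l=1}^{i-1}\Tr\big(K^l(v-Kv)K^{i-l}(v-Kv)\big).
\]
This equals $\frac12\iint\varphi_2(x-y)v(x)v(y)$. Taking Fourier transforms,
\[
\hat\varphi_2=(1-m)^2\Pi_f-2\tau(xf')\,m(1-m).
\]
The formula is linear in $f$, so $\frac12\int\varphi_2^2=B(f)$ by Plancherel's
theorem.

\emph{The value at the boundary.} Evaluate $\Phi$ at Lebesgue measure on the slab
$[0,T]\times(\R/L\Z)^{d-1}$, with $T,L>4R$. The diagonal of the kernel of $f(P)$
equals $\tau(f)$ away from the two faces. Near a face it depends only on the
distance to that face. Hence $d\Phi/dT=L^{d-1}\tau(f)$. On the other hand,
increasing $T$ adds a thin layer of mass at depth $0$, so differentiating the
integral gives $d\Phi/dT=L^{d-1}\varphi_1(0)$.
\end{proof}

We now pass to general $f\in\Cs$. Let $T_k$ be the Chebyshev polynomials and
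$\tilde T_k:=T_k-T_k(0)-T_k'(0)x$, so that $|\tilde T_k|\le k+2$. Then
\begin{equation}\label{eq:cheb}
f=\sum_{k\ge2}f_k\tilde T_k,\qquad|f_k|\le C_sk^{-s}\|f\|_{C^s}.
\end{equation}
The constants in \eqref{eq:mom} grow polynomially in $k$. So do the suprema and
the radii of the supports of $\varphi_1$ and $\varphi_2$, by \eqref{eq:lln} and
lemma \ref{lem:cut}. We fix $s=s(d)$ so large that all the resulting series
converge. This has three consequences.
\begin{enumerate}
\item The estimates \eqref{eq:mom} hold on $\Cs$, with constants $C\|f\|_{C^s}$.
\item For the tail $k>k_0$ of \eqref{eq:cheb}, they hold with constants that tend
to $0$ as $k_0\to\infty$.
\item The series for $\varphi_1$ and $\varphi_2$ converge uniformly and in $L^2$.
Their sums are still given by the formulae above, since $e_f(x)$, $\Pi_f(\zeta)$
and $\tau(xf')$ are bounded by $C\|f''\|_\infty$.
\end{enumerate}
Hence proposition \ref{prop:var} holds for all $f\in\Cs$.

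Write $\Lambda_X(\theta):=\log\Ex e^{\theta X}$.
\begin{prop}\label{prop:mgf}
For $f\in\Cs$ and any real sequence $\theta=o(a)$,
\[
\Lambda_{\bar F_n(f)}(\theta)=\tfrac12\theta^2\big(V_n+o(\sigma^2)\big).
\]
\end{prop}
\begin{proof}
Fix $0<\delta<\frac12$. Truncate \eqref{eq:cheb} at a large $k_0$, and let $g$,
$Y_z$ and $R$ refer to the resulting polynomial. Tile $\R^d$ by cubes of a large
side $L$. Let $J$ consist of the lattice points $z\in\Omega_\ell$ farther than
$3R$ from $\partial\Omega_\ell$ and from the faces of the tiles. Put
\[
U:=\int_\Gamma g\,(d\eta-\rho\,dx)+\sum_{z\in J}Y_z,\qquad Z:=\bar F_n(f)-U .
\]
The set $J$ omits $O_{k_0}(\ell^{d-1}+\ell^d/L)$ of the indices. Choose $k_0$ and
then $L$ large. By \eqref{eq:g} and lemmata \ref{lem:rem}, \ref{lem:depo} and
\ref{lem:poi}, for large $n$,
\[
\|Z\|_p\le\delta\sigma\sqrt p+C_\delta\,p/a .
\]
Since $1/a=o(\sigma)$, it follows that $\Var U=V_n+O(\delta\sigma^2)$. By lemma
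\ref{lem:bern}(b), also $\Lambda_Z(\theta')\le C\delta^2\sigma^2\theta'^2$ for
large $n$, whenever $\theta'=o(a)$.

The integral in $U$ and the sums over the separate tiles are independent. For the
integral, $\Lambda(\theta)=\int_\Gamma(e^{\theta g}-1-\theta g)\rho$, and
$\theta g\to0$ uniformly. If $Y$ is the sum over one tile, then
$\|Y\|_p\le C_\delta p/a$, so
$\Lambda_Y(\theta)=\frac12\theta^2\Var Y+O_\delta(|\theta/a|^3)$. Summing,
\[
\Lambda_U(\theta)=\tfrac12\theta^2\big(\Var U+o(\sigma^2)\big)
\quad\text{whenever }\theta=o(a).
\]
H\"older's inequality gives
\begin{align*}
\Lambda_{U+Z}(\theta)&\le(1-\delta)\Lambda_U\big(\theta/(1-\delta)\big)
+\delta\Lambda_Z(\theta/\delta),\\
\Lambda_U\big((1-\delta)\theta\big)&\le(1-\delta)\Lambda_{U+Z}(\theta)
+\delta\Lambda_Z\big(-(1-\delta)\theta/\delta\big).
\end{align*}
Therefore $\Lambda_{U+Z}(\theta)=\frac12\theta^2(V_n+O(\delta\sigma^2))$ for large
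$n$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
(i) The mean and the variance were found above. If $\tau(f)\ne0$, the continuous
function $\varphi_1$ is nonzero at $0$, so $A(f)>0$. If $\tau(xf')\ne0$, the
integrand in \eqref{eq:B} is positive for small $\zeta\ne0$, because $\Pi_f$ is
bounded and $m(\zeta)<1=m(0)$. So $B(f)>0$.

(ii) By \eqref{eq:cheb}, the supremum is at most
$C\sum_kk^{-s}|\bar F_n(\tilde T_k)|$. By \eqref{eq:mom}, its $L^p$ norm is at most
$C(\sigma\sqrt p+p/a)$. Apply Markov's inequality with
$p=c\min(t^2/\sigma^2,at)$; if this is less than $2$, there is nothing to prove.

(iii) Now $V_n\asymp\sigma^2$. Proposition \ref{prop:mgf} with
$\theta=u/\sqrt{V_n}$, $u\in\R$, gives the central limit theorem. If
$\sigma\ll t\ll a\sigma^2$, we may also take $\theta=ut/V_n$. The
G\"artner--Ellis theorem then gives the first tail estimate, for $f$ and for $-f$.

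In the second tail estimate, (ii) bounds the probability from above. For the
lower bound we pass to subsequences. The case $t\ll a\sigma^2$ has just been
treated, so assume $t\ge\delta a\sigma^2$ for some $\delta>0$.

For $0<u\le\frac12$, all $n$ points fall in $(1-u)\Omega_\ell$ with probability at
least $e^{-Cun}$. Given this event, we have the same model with $(1-u)\ell$ in
place of $\ell$, and with density proportional to $q((1-u)\,\cdot)$. Our constants
are uniform over these densities. By \eqref{eq:mom}, the conditional mean of
$F_n(f)$ is
\[
\tau(f)|\Omega|(1-u)^d\ell^d+O(a\sigma^2),
\]
and its conditional standard deviation is $O(\sigma)=o(a\sigma^2)$. Take
$u=C_f(t+a\sigma^2)/\ell^d$ with $C_f$ large. For small $c_f$ this is eventually
at most $\frac12$. As $\tau(f)\ne0$, Chebyshev's inequality gives
\[
\pr\{|\bar F_n(f)|>t\}\ge\tfrac12e^{-Cun}
\ge\tfrac12e^{-CC_f(1+1/\delta)at}.
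\]
In this range $at\asymp\min(t^2/\sigma^2,at)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:all}]
We use the packing lemma in the following form
(\citealp{Hau}; \citealp[Lemma 5.14]{Mat}). Suppose that a family of sets cuts at
most $Cj^d$ subsets out of any $j$ points. Then, for a finitely supported measure
of mass at most $C$ and $0<\delta\le1$, any subfamily whose pairwise symmetric
differences have measure at least $\delta$ has $O(\delta^{-d})$ members. Rational
weights reduce to counting measure by repeating points. Unit balls satisfy the
hypothesis, since an arrangement of $j$ unit spheres has $O(j^d)$ faces.

Dilate by $\ell$, and let $M$ and $w$ be as in lemma \ref{lem:det}. The matrix
$M':=M+\operatorname{diag}(w)$ has entries $\sqrt{w_uw_v}\,[v\in B(u,1)]$. By
lemma \ref{lem:det} and the packing lemma, each $Q_z$ contains $O(\delta^{-d})$
representatives such that every $u\in S\cap Q_z$ has a representative $u'$ with
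$w(B(u,1)\triangle B(u',1))\le\delta$.

Replace $B(u,1)$ by $B(u',1)$ in row $u$ of $M'$. The resulting matrix has rank
$O(\ell^d\delta^{-d})$. The squares of the entries of the error sum to at most
$\delta\sum_uw_u=O(\ell^d\delta)$. So the error has $O(\ell^d\delta/y^2)$ singular
values above $y/2$, while $\operatorname{diag}(w)$ has $O(\ell^d/y)$. The number of
eigenvalues of $M$ of modulus above $y$ is therefore at most
\[
C\ell^d\big(\delta^{-d}+\delta y^{-2}+y^{-1}\big).
\]
The choice $\delta=y^{2/(d+1)}$ gives the stated bound. Since $2d/(d+1)>1$,
\[
\|\mu(S)-\delta_0\|_{\mathrm{WS}}\le\int_0^1\min\big(1,Ca^{-1}y^{-2d/(d+1)}\big)dy
\le Ca^{-(d+1)/(2d)} .
\]

For sharpness, apply theorem \ref{thm:main}(i) to uniform points in the cube and
a smooth $f$ with $[|x|>2y]\le f(x)\le[|x|>y]$. Up to a constant factor,
\[
m(\xi)=|\xi|^{-(d+1)/2}\big(\cos(|\xi|-(d+1)\pi/4)+o(1)\big)
\qquad(|\xi|\to\infty).
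\]
Hence $\tau(f)\ge cy^{-2d/(d+1)}$ for small $y$.
\end{proof}

\section{Discussion and open problems}
\citet{Rai} asks for a Wielandt--Hoffman inequality comparing the ordered
eigenvalues of the random graph and of the grid, with exponential tails. Lemma
\ref{lem:det} gives one with no exceptional event. Indeed $\Tr P^2\le C_dr^{-d}$
for $r\le1$, so any two $n$-point subsets of the cube satisfy
\[
\frac1n\sum_{i=1}^n|\lambda_i(S)-\lambda_i(S')|^2\le\frac{C_d}{nr^d}.
\]
The conjecture stated in that paper follows by uniform continuity whenever
$nr^d\to\infty$.

We have not tried to minimise $s$, and theorem \ref{thm:main} says nothing about
test functions that are merely Lipschitz. How much smoothness does it need? We
also do not know whether $A(f)$ or $B(f)$ can vanish for an $f\in\Cs$ that is not
identically zero on the range of $m$.

For $t$ of order $a\sigma^2$ or larger, we have found the logarithm of the tail
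only up to constants. It is natural to expect a large deviation principle for
$r^dF_n(f)$ at speed $n$. By (ii), its rate function would have a corner at the
typical value. Our lower bound empties a region of space. For which $f$ is this
the cheapest way to move the spectrum?

\appendix
\section{Auxiliary lemmata}
The following inequalities are standard. Here $c$ and $C$ are absolute constants.

\begin{lem}\label{lem:mart}
Let $X$ be the final value of a martingale started at $0$, in discrete or
continuous time, with jumps at most $b$ in modulus and predictable quadratic
variation $\langle X\rangle$. Then
\[
\|X\|_p\le3\sqrt{p\|\langle X\rangle\|_p}+2pb .
\]
\end{lem}
\begin{proof}
For $0<\theta\le1/b$ put $Z_\pm:=\pm\theta X-\theta^2\langle X\rangle$. The
exponential supermartingale behind Freedman's inequality gives
$\Ex e^{Z_\pm}\le1$. So the positive parts of $Z_\pm$ have $L^p$ norm at most $p$,
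and $\|X\|_p\le\theta\|\langle X\rangle\|_p+2p/\theta$. Take
$\theta=\min(1/b,\sqrt{p/\|\langle X\rangle\|_p})$.
\end{proof}

\begin{lem}\label{lem:poi}
If $|D_xW|\le b$ for all $x$ and all configurations, then
\[
\|W(\eta)-\Ex W(\eta)\|_p
\le3\Big(p\int\|D_xW(\eta)\|_{2p}^2\,\rho(x)\,dx\Big)^{1/2}+2pb .
\]
\end{lem}
\begin{proof}
Give the points independent uniform arrival times in $[0,1]$, with filtration
$\mathcal F_t$. By the martingale representation of \citet{LPm}, $W-\Ex W$ is the
integral of $\Ex[D_xW\mid\mathcal F_{t-}]$ against the compensated process. Its
jumps are at most $b$. Its predictable variation is
$\iint\Ex[D_xW\mid\mathcal F_{t-}]^2\rho\,dx\,dt$. Apply Minkowski's and Jensen's
inequalities, and then lemma \ref{lem:mart}.
\end{proof}

\begin{lem}[Bernstein bounds; {\citealp[Chapter 2]{BLM}}]\label{lem:bern}
\leavevmode
\begin{enumerate}
\item[(a)] If $X_1,\dots,X_l$ are independent and centred, with
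$\Ex|X_i|^j\le j!\,vb^{j-2}$ for all $j\ge2$, then
$\|\sum_iX_i\|_p\le C(\sqrt{plv}+pb)$.
\item[(b)] If $X$ is centred and $\|X\|_p\le v\sqrt p+bp$ for all $p\ge2$, then
$\Lambda_X(\theta)\le C(v^2+b^2)\theta^2$ for $|\theta|\le c/b$.
\end{enumerate}
\end{lem}

\end{document}
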